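# Lattice-Generating Interval Relations and the Defect of Crowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koyda and Stumme proved that imploding pairwise disjoint intervals of a finite lattice gives an ordered set exactly when the intervals contain no Penrose crown. For a single interval, they also determined when the result is a lattice. We settle the latter question for any number of intervals. Our tool is the *defect* of a crown, which is zero for Penrose crowns. The factor set is a lattice if and only if no crown has defect 0 and every crown of defect 2 satisfies an explicit bridging condition. All subfamilies of the intervals give lattices if and only if no crown has defect at most 2. If the lattice is given by a formal context, the second property can be decided in polynomial time, whereas the first is coNP-complete. Whenever the factor set is a lattice, we construct a context for it in polynomial time.

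**Keywords:** Formal Concept Analysis, Lattices, Intervals, Factorization, Crowns

## 1. Introduction

One way to simplify a lattice $L$ is to replace some of its intervals by single points and to keep all other elements apart. Koyda and Stumme [7] describe such an implosion of a family $\mathcal S$ of disjoint intervals by an *interval relation* $\theta_{\mathcal S}$. The factor set $L/\theta_{\mathcal S}$ may fail to be ordered, and it may be ordered without being a lattice. We show that both failures are governed by the following quantity.

**Definition 1.1.** Let $\mathcal S$ be a family of pairwise disjoint intervals of a lattice $L$, and let $C$ be a crown of order $n\ge3$ in $L$. An edge $x<y$ of $C$ is *marked* if $[x,y]\in\mathcal S$. The *defect* of $C$ is $n$ minus the number of its marked edges. We write $\delta(\mathcal S)$ for the least defect of a crown in $L$, and put $\delta(\mathcal S)=\infty$ if $L$ has no crown.

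In this language, the main theorem of Koyda and Stumme [7, Theorem 5.15] says that $L/\theta_{\mathcal S}$ is an ordered set if and only if $\delta(\mathcal S)\ge1$. Our main result, Theorem 4.8, continues this statement in three steps:

- $L/\theta_{\mathcal S}$ is a lattice if and only if $\delta(\mathcal S)\ge 1$ and every crown of defect 2 is *bridged* (Definition 4.7).
- $L/\theta_{\mathcal T}$ is a lattice for every $\mathcal T\subseteq\mathcal S$ if and only if $\delta(\mathcal S)\ge3$.
- If $\delta(\mathcal S)\ge 3$, then $\delta(\mathcal S)$ is the least order of a crown in any of these factor lattices.

Section 2 fixes the notation and Section 3 reviews earlier work. In Section 4 we prove the main theorem. We deduce that every implosion of at most $k$ disjoint intervals of $L$ gives a lattice exactly when $L$ has no crown of order at most $k+2$.

Section 5 turns to Formal Concept Analysis (FCA), where $L$ is given by a formal context and may be exponentially larger than its description. We compute $\delta(\mathcal S)$ in polynomial time, and so test all subfamilies at once. In contrast, deciding whether the one factor set $L/\theta_{\mathcal S}$ is a lattice is coNP-complete. We also construct small contexts for the factor lattices.

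**Throughout, all ordered sets, lattices and contexts are finite.**

## 2. Foundations

We use the FCA notation of [5]. For a formal context $\mathbb K=(G,M,I)$, the concept lattice is $\underline{\mathfrak B}(\mathbb K)$. The object and attribute concepts are $\gamma g=(g'',g')$ and $\mu m=(m',m'')$. Every concept is a supremum of object concepts and an infimum of attribute concepts. By the Basic Theorem [5], a lattice is isomorphic to $\underline{\mathfrak B}(X,Y,\le)$ whenever $X$ is supremum-dense and $Y$ is infimum-dense in it.

A bounded ordered set is a lattice if and only if, whenever $x_1,x_2\le u_1,u_2$, there is a $z$ with $x_1,x_2\le z\le u_1,u_2$. Indeed, this condition makes minimal upper bounds unique.

A *crown of order* $n\ge3$ in an ordered set $P$ consists of $2n$ elements whose only strict comparabilities are
$$x_1<y_1>x_2<y_2>\dots>x_n<y_n>x_1.$$
We call these comparabilities its *edges*. Let $\operatorname{cr}(P)$ be the least order of a crown in $P$, or $\infty$ if there is none.

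The bipartite graph $\Gamma(P)$ has a *lower* and an *upper* vertex for each element of $P$. The lower vertex $x$ is adjacent to the upper vertex $y$ if $x\le y$. A *chord* of a path or closed walk is an edge of the graph between two non-consecutive positions.

The crowns of $P$ are exactly the chordless closed walks of length at least 6 in $\Gamma(P)$. To see this, take such a walk. If $x\le \tilde x$ held at two different lower positions, then $x$ would be adjacent to both neighbors of $\tilde x$, which gives a chord. The same holds for upper positions. Finally, $y\le x$ for an upper $y$ and a lower $x$ would put another lower vertex below $x$.

## 3. Related Work

Interval relations were introduced in [7] as an alternative to congruences and to tolerances, whose factor lattices go back to Czédli [3]. An order-preserving interval relation is a special compatible congruence of an ordered set. Williams [10] surveys these, including their description by forbidden cycles.

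Besides the Penrose crown theorem, Koyda and Stumme show that a single interval gives a lattice exactly when it is *pure*, that is, when it marks no edge of a crown of order 3 [7, Lemmas 5.25 and 5.27]. For several intervals, their examples show that purity of each interval is neither necessary nor sufficient. Their context for the factor lattice also concerns a single interval. We know of no earlier characterization of lattice-generating relations for several intervals.

Kelly and Rival [6] proved that a lattice is dismantlable if and only if it contains no crown. Felde and Koyda [4] study the removal of intervals, rather than their implosion, and recognize removable intervals in the context.

Two ideas in Section 5 are borrowed. Fixing a short path and deleting its neighbors is a standard way to find long chordless cycles; compare Spinrad [9]. Babin and Kuznetsov [1] proved that it is coNP-complete to decide whether a down-set and a disjoint up-set, given by their generators, cover a concept lattice. Our hardness proof builds such a covering question into an interval relation.

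## 4. Crowns and Interval Factorization

Let $L$ be a lattice and let $\mathcal S=\{S_1,\dots,S_k\}$ consist of pairwise disjoint intervals $S_i=[a_i,b_i]$. One-element intervals have no effect, so we assume $a_i<b_i$.

### 4.1. Interval Relations and Staircases

**Definition 4.1** ([7]). The classes of the *interval relation* $\theta=\theta_{\mathcal S}$ are the $S_i$ and the remaining singletons. The preorder $\le_\theta$ on $L/\theta$ is the smallest one for which $x\le y$ implies $[x]\theta\le_\theta[y]\theta$. The relation $\theta$ is *order-preserving* if $\le_\theta$ is an order, and *lattice-generating* if $(L/\theta,\le_\theta)$ is a lattice.

We abbreviate $[x]\theta\le_\theta[y]\theta$ by $x\sqsubseteq y$. In $\Gamma(L)$, the edges from the lower vertex $a_i$ to the upper vertex $b_i$ are called *marked*. They are pairwise disjoint.

**Definition 4.2.** A *staircase* from $x$ to $y$ with $l\ge0$ *steps* is a walk
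$$x,\ b_{i_1},\ a_{i_1},\ \dots,\ b_{i_l},\ a_{i_l},\ y$$
in $\Gamma(L)$ from the lower vertex $x$ to the upper vertex $y$.

Let $R^+(x)$ be the smallest set containing $x$ such that $p\in R^+(x)$ and $p\le b_i$ imply $a_i\in R^+(x)$. Dually, let $R^-(y)$ be the smallest set containing $y$ such that $q\in R^-(y)$ and $a_i\le q$ imply $b_i\in R^-(y)$.

Unfolding the transitive closure shows that $x\sqsubseteq y$ holds exactly when there is a staircase from $x$ to $y$. Hence
$$x\sqsubseteq y\iff p\le y\text{ for some }p\in R^+(x)\iff x\le q\text{ for some }q\in R^-(y).\tag{1}$$

Let $\Delta$ be the directed graph on $\mathcal S$ with an arc $S_i\to S_j$ if $i\ne j$ and $a_i\le b_j$. Its directed cycles are the Penrose crowns of [7]. We restate the theorem of Koyda and Stumme in the form that we need.

**Lemma 4.3** (cf. [7, Theorem 5.15]). *The following are equivalent: $\theta$ is order-preserving; $\Delta$ is acyclic; no crown has defect 0.*

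*Proof.* A directed cycle of $\Delta$ violates antisymmetry. If $\Delta$ is acyclic and $x\sqsubseteq y\sqsubseteq x$, then the two staircases together use at most one interval $S_i$. So $x=y$ or $x,y\in S_i$.

The marked edges of a crown of defect 0 form a directed cycle of $\Delta$. Conversely, take a shortest directed cycle. Its length is at least 3, since $S_i\to S_j\to S_i$ would give $a_i\vee a_j\in S_i\cap S_j$. There are no further arcs between its members, so their endpoints form a crown of defect 0. ∎

### 4.2. Lifting Crowns from the Factor Set

The next notion lets us treat missing suprema and crowns of the factor set together.

**Definition 4.4.** Let $d\ge2$. A *$d$-frame* is a tuple $(x_1,u_1,\dots,x_d,u_d)$ in $L$ with $x_s\sqsubseteq u_t$ whenever $s\in\{t,t+1\}$ modulo $d$.

- A 2-frame is *open* if there is no $z$ with $x_1,x_2\sqsubseteq z\sqsubseteq u_1,u_2$.
- For $d\ge3$, a $d$-frame is *open* if $x_s\sqsubseteq u_t$ holds only for $s\in\{t,t+1\}$.

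Let $\theta$ be order-preserving. By Section 2, $L/\theta$ is a lattice if and only if there is no open 2-frame. It contains a crown of order $d\geq 3$ if and only if there is an open $d$-frame.

Call a vertex of a crown *free* if it lies on no marked edge of that crown. A crown of defect $d\ge2$ has $d$ free lower and $d$ free upper vertices. The vertices between two consecutive free vertices are paired off by marked edges. Therefore the free vertices are alternately lower and upper, they cut the crown into $2d$ staircases, and they form a $d$-frame. We call it *the frame of the crown*.

**Lemma 4.5.** *Let $\theta$ be order-preserving and $d\ge2$. If there is an open $d$-frame, then $L$ contains a crown of defect exactly $d$ whose frame is open.*

*Proof.* We use the following consequence of Definition 4.4. Suppose that in an open frame we replace $x_s$ by some $p\sqsupseteq x_s$, or $u_t$ by some $q\sqsubseteq u_t$, or both. If the result is a frame, then it is open.

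Choose an open $d$-frame, together with a staircase for each of its $2d$ required relations, so that the total number $m$ of steps is minimal. The staircases form a closed walk $Z$ of length $2(d+m)$ in $\Gamma(L)$. If $d=2$ and $m=0$, then $z=x_1\vee x_2$ contradicts openness. So $Z$ has length at least 6.

Assume that $Z$ has a chord $p\le q$. Let $p$ lie on a staircase starting at $x_s$, and let $q$ lie on a staircase ending at $u_t$. Then $x_s\sqsubseteq p\le q\sqsubseteq u_t$. Hence $s\in\{t,t+1\}$; this follows from openness for $d\ge3$ and is automatic for $d=2$.

Let $P$ be the chosen staircase from $x_s$ to $u_t$. Let $P'$ be the other one starting at $x_s$, and $P''$ the other one ending at $u_t$. These are three different parts of $Z$. The position of $p$ lies on $P$ or $P'$, and that of $q$ lies on $P$ or $P''$.

*Case 1: both lie on $P$.* If $p$ precedes $q$, the chord shortens $P$. Otherwise $q=b_{i_\beta}$ and $p=a_{i_\alpha}$ with $\beta<\alpha$. Then $S_{i_\beta}\le_\theta S_{i_\alpha}\le_\theta S_{i_\beta}$, so $i_\alpha=i_\beta$. Again $P$ can be shortened.

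*Case 2: only $q$ lies on $P$.* Replace $x_s$ by $p$, and replace $P'$ by its part from $p$ onward. This part has fewer steps. Replace $P$ by the chord followed by the part of $P$ from $q$ onward. This has no more steps than $P$.

*Case 3: only $p$ lies on $P$.* This is dual to Case 2.

*Case 4: neither lies on $P$.* Replace $x_s$ by $p$ and $u_t$ by $q$. Replace $P$ by the chord, $P'$ by its part from $p$ onward, and $P''$ by its part up to $q$.

In each case we obtain an open $d$-frame with fewer steps, a contradiction. So $Z$ is a crown of order $d+m$.

The $m$ steps are marked edges of $Z$. Since marked edges are disjoint, any further marked edge would be a whole staircase $x_s,u_t$ with $x_s\mathrel\theta u_t$. Let $x_{s'}$ be the other neighbor of $u_t$ in the frame, and $u_{t'}$ the other neighbor of $x_s$. Then
$$x_{s'}\sqsubseteq u_t\sqsubseteq x_s\sqsubseteq u_{t'}.$$
For $d\ge3$, the relation $x_{s'}\sqsubseteq u_{t'}$ contradicts openness. For $d=2$, the element $z=x_s$ does. Thus $Z$ has defect $d$, and its frame is the chosen one. ∎

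There is a converse when all intervals lie on the crown.

**Lemma 4.6.** *Let $C$ be a crown of defect $d\ge2$ such that every member of $\mathcal S$ marks an edge of $C$. Then the frame of $C$ is open.*

*Proof.* Let $A_s$ be the set of lower vertices on the two staircases of $C$ that start at $x_s$. Suppose $p\in A_s$ and $p\le b_i$. Since $b_i$ lies on $C$ and $C$ is chordless, $b_i$ is a neighbor of $p$ on one of these staircases. It is not free, so $a_i\in A_s$. Therefore $R^+(x_s)\subseteq A_s$. In particular, the sets $R^+(x_s)$ are pairwise disjoint sets of lower vertices of $C$. Dually, the sets $R^-(u_t)$ are pairwise disjoint sets of upper vertices of $C$.

Let $d\ge3$ and $x_s\sqsubseteq u_t$. By (1), $u_t$ is adjacent to a vertex of $A_s$. So $u_t$ is the end of one of the two staircases starting at $x_s$, as required.

Let $d=2$ and assume $x_1,x_2\sqsubseteq z\sqsubseteq u_1,u_2$. By (1), there are $p_s\in R^+(x_s)$ and $q_t\in R^-(u_t)$ with $p_1,p_2\le z\le q_1,q_2$. These four vertices form a 4-cycle in $C$, which is impossible. ∎

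### 4.3. Lattice-generating Interval Relations

**Definition 4.7.** A crown of defect 2 with frame $(x_1,u_1,x_2,u_2)$ is *bridged* if
$$p_1\vee p_2\le q_1\wedge q_2\quad\text{for some }p_s\in R^+(x_s),\ q_t\in R^-(u_t)\quad(s,t=1,2).\tag{2}$$
The family $\mathcal S$ is *jointly pure* if $\delta(\mathcal S)\ge3$.

Condition (2) involves only the four free elements and the endpoints of the intervals. For $k=1$, joint purity is purity in the sense of [7].

**Theorem 4.8.** *Let $\mathcal S$ be a family of pairwise disjoint intervals of a finite lattice $L$.*

- *a) $\theta_{\mathcal S}$ is lattice-generating if and only if no crown has defect 0 and every crown of defect 2 is bridged.*
- *b) $\theta_{\mathcal T}$ is lattice-generating for every $\mathcal T\subseteq\mathcal S$ if and only if $\mathcal S$ is jointly pure.*
- *c) If $\mathcal S$ is jointly pure, then $\delta(\mathcal S)=\min_{\mathcal T\subseteq\mathcal S}\operatorname{cr}(L/\theta_{\mathcal T})$.*

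*Proof.* a) By (1), a 2-frame is open exactly when (2) fails.

"⇒": Lemma 4.3 excludes defect 0. There is no open 2-frame, so every crown of defect 2 is bridged.

"⇐": By Lemma 4.3, $\theta_{\mathcal S}$ is order-preserving. If the factor set were not a lattice, Lemma 4.5 would give a crown of defect 2 that is not bridged.

b) "⇐": Passing to a subfamily cannot decrease the defect of a crown. So a) applies to every $\mathcal T$.

"⇒": Suppose a crown of order $n$ has defect at most 2. Let $\mathcal T$ consist of the intervals of exactly $n-2$ of its marked edges. By Lemma 4.6, applied to $\mathcal T$, there is an open 2-frame for $\theta_{\mathcal T}$. So $\theta_{\mathcal T}$ is not lattice-generating.

c) Suppose $L/\theta_{\mathcal T}$ has a crown of order $d$. Lemma 4.5 gives a crown in $L$ of defect $d$ with respect to $\mathcal T$, so $\delta(\mathcal S)\le d$.

Conversely, let $\delta(\mathcal S)$ be finite. Take a crown of this defect and let $\mathcal T$ consist of the intervals of its marked edges. By Lemma 4.6, $L/\theta_{\mathcal T}$ has a crown of order $\delta(\mathcal S)$. ∎

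**Example 4.9.** The lattice of subsets of $\{1,2,3\}$ has a single crown, namely $1<12>2<23>3<13>1$. For $\mathcal S=\{[1,12]\}$ it has defect 2 and frame $(2,23,3,13)$, and it is not bridged. Now add the interval $[\emptyset,2]$. The defect is unchanged, but $\emptyset\in R^+(2)$ and $\emptyset\vee3\le23\wedge13$. So the enlarged family is lattice-generating without being jointly pure.

The theorem determines how many arbitrary intervals can safely be imploded in a given lattice.

**Corollary 4.10.** *Let $L$ be a lattice and $k\ge1$. Consider all interval relations on $L$ generated by at most $k$ intervals.*

- *a) They are all order-preserving if and only if $\operatorname{cr}(L)\ge k+1$.*
- *b) They are all lattice-generating if and only if $\operatorname{cr}(L)\ge k+3$. In this case, the least value of $\operatorname{cr}(L/\theta)$ among them is $\operatorname{cr}(L)-k$.*

*Proof.* In a crown $x_1<y_1>x_2<\dots<y_n>x_1$, the intervals $[x_i,y_i]$ are pairwise disjoint, since a common element would give $x_i,x_j\le y_i,y_j$. Hence the minimum of $\delta(\mathcal S)$ over all families with $|\mathcal S|\le k$ is $\max\{\operatorname{cr}(L)-k,0\}$. Apply Lemma 4.3 and Theorem 4.8. ∎

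Lemma 5.28 of [7] states that interval relations are lattice-generating in the absence of crowns of order 3. Corollary 4.10 shows that this has to be read as a statement about one interval.

By the theorem of Kelly and Rival [6], we also obtain the following. The implication from a) to b) is already in [7].

**Corollary 4.11.** *For a lattice $L$, the following are equivalent:*

- *a) $L$ is dismantlable.*
- *b) Every interval relation on $L$ is order-preserving.*
- *c) Every interval relation on $L$ is lattice-generating.*
- *d) Every factor set of $L$ by an interval relation is a dismantlable lattice.*

## 5. Interval Factorization on the Context Side

Now let $L=\underline{\mathfrak B}(\mathbb K)$ with $\mathbb K=(G,M,I)$. The input consists of $\mathbb K$ and the concepts $a_i,b_i$, and $N$ denotes its size. Comparisons, suprema and infima of concepts can be computed in polynomial time. The same then holds for $\Delta$, for the sets $R^\pm(x)$, and by (1) for testing $x\sqsubseteq y$.

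### 5.1. Recognizing Jointly Pure Families

Give the marked edges of $\Gamma(L)$ weight $-1$ and all other edges weight $+1$. The weight of a crown is then twice its defect. No cycle has negative weight, because marked edges are disjoint.

**Lemma 5.1.** *Let $\theta$ be order-preserving. For every path $P$ in $\Gamma(L)$ there is a chordless path with the same ends, using only vertices of $P$, whose weight is at most that of $P$.*

*Proof.* A chord spans a subpath $U$ of odd length at least 3. The weight of $U$ is at least 1 unless its first, third, …, last edges are all marked. In that case $U$ and the chord would give a directed cycle of $\Delta$, contrary to Lemma 4.3. So replacing $U$ by the chord does not increase the weight. Repeat this until no chord is left. ∎

Let $\Gamma_0$ be the subgraph of $\Gamma(L)$ induced by the lower vertices $\gamma g$ and $a_i$ and the upper vertices $\mu m$ and $b_i$. It has at most $|G|+|M|+2k$ vertices.

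**Lemma 5.2.** *If $L$ contains a crown, then $\Gamma_0$ contains a crown of defect $\delta(\mathcal S)$.*

*Proof.* Among the crowns of defect $\delta(\mathcal S)$, choose $C$ with the fewest vertices outside $\Gamma_0$. Assume there is such a vertex. By duality we may take it to be a lower vertex $x$. It is free.

Choose an upper vertex $y$ of $C$ with $x\not\le y$, and an object $g$ with $\gamma g\le x$ and $\gamma g\not\le y$. Both ends of the path $C-x$ are adjacent to $\gamma g$. Starting at $y$, follow this path in both directions until the first neighbor of $\gamma g$ is reached. The resulting subpath has at least three upper vertices, and together with $\gamma g$ it forms a crown $\tilde C$.

Each lower vertex of $\tilde C$ other than $\gamma g$ has the same two edges as in $C$. So $\tilde C$ has no more free lower vertices than $C$, and it has fewer vertices outside $\Gamma_0$. This is a contradiction. ∎

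**Theorem 5.3.** *Given a context and a family $\mathcal S$ of pairwise disjoint intervals of its concept lattice, $\delta(\mathcal S)$ can be computed in polynomial time. In particular, one can decide in polynomial time whether all subfamilies of $\mathcal S$ are lattice-generating.*

*Proof.* If $\Delta$ has a directed cycle, then $\delta(\mathcal S)=0$. So let $\theta$ be order-preserving. We use the fact that minimum-weight paths can be found in polynomial time in undirected graphs without cycles of negative weight [8, Chapter 29].

For each chordless path $p_0p_1p_2p_3$ in $\Gamma_0$, delete $p_1$, $p_2$ and all their neighbors except $p_0$ and $p_3$. In the remaining graph, find a minimum-weight path from $p_0$ to $p_3$, if there is one. Record its weight plus the weight of $p_0p_1p_2p_3$.

By Lemma 5.1, the path found can be taken to be chordless. Its length is at least 3, so it completes $p_0p_1p_2p_3$ to a crown. Hence every recorded value is at least $2\delta(\mathcal S)$.

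Conversely, four consecutive vertices of the crown from Lemma 5.2 produce a value of at most $2\delta(\mathcal S)$. So the least recorded value is $2\delta(\mathcal S)$, and nothing is recorded exactly when $\delta(\mathcal S)=\infty$. ∎

### 5.2. Recognizing Lattice-generating Interval Relations

Unless $\mathrm P=\mathrm{NP}$, the criterion in Theorem 4.8 a) has no polynomial-time test on the context. We reduce from the NP-complete problem of deciding whether a graph with $n$ vertices has a clique of size $r$. Under the Exponential Time Hypothesis (ETH), this problem cannot be solved in time $f(r)n^{o(r)}$ for any computable $f$ [2].

**Theorem 5.4.** *Consider the problem of deciding, for a context and $k$ pairwise disjoint intervals of its concept lattice, whether $\theta$ is lattice-generating.*

- *a) It is coNP-complete, even if $\theta$ is order-preserving and each interval has two elements.*
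- *b) It can be solved in time $N^{O(k)}$. Under ETH, it cannot be solved in time $f(k)N^{o(k)}$ for any computable $f$.*

*Proof. Upper bounds.* A negative answer is certified by a directed cycle of $\Delta$ or by an open 2-frame. The latter is checked with (1) and (2). So the problem is in coNP.

Whether $(x_1,u_1,x_2,u_2)$ is an open frame depends only on which relations $p\le q$ hold for $p$ among $x_1,x_2,a_1,\dots,a_k$ and $q$ among $u_1,u_2,b_1,\dots,b_k$. For each such $q$ with $x_s\not\le q$, choose an object concept below $x_s$ but not below $q$. Replacing $x_s$ by the supremum of these at most $k+2$ object concepts changes none of the relations. Then treat $u_1$ and $u_2$ dually. So only $N^{O(k)}$ tuples have to be tested.

*The reduction.* Let $(V,E)$ be a simple graph, $2\le r\le|V|$, and $W=\{1,\dots,r\}\times V$. The objects are the elements of $W$ and new symbols $g_i,h_i$. The attributes are the elements of $W$ and new symbols $m_j,n_j$. Here $1\le i,j\le r$, and the incidence is as follows.

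| | $(j,w)$ | $m_j$ | $n_j$ |
|---|---|---|---|
| $(i,v)$ | $(i,v)=(j,w)$, or $i\ne j$ and $vw\in E$ | $i\ne j$ | never |
| $g_i$ | never | $i=j$ | always |
| $h_i$ | $i\ne j$ | never | $i=j$ |

The context is self-dual under $g_i\leftrightarrow n_i$ and $h_i\leftrightarrow m_i$. We take the $k=2r$ intervals
$$S_i=[\gamma g_i,\mu m_i],\qquad T_i=[\gamma h_i,\mu n_i].$$
By the table, the arcs of $\Delta$ are exactly $S_i\to T_j$ for all $i,j$. Intersecting intervals would have arcs in both directions. So the intervals are disjoint, and $\theta$ is order-preserving.

A concept in $S_i$ either has intent $\{m_i\}$, or has some $n_j$ in its intent and therefore extent $\{g_i\}$. So $|S_i|=2$, and dually $|T_i|=2$.

Let $D$ be the down-set of concepts with some $m_i$ in the intent. Let $U$ be the up-set of concepts with some $h_i$ in the extent. These sets are disjoint, and neither contains the concept
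$$e=(\{g_1,\dots,g_r\},\{n_1,\dots,n_r\}).$$
Since $\mu m_i\mathrel\theta\gamma g_i\le e$, we have $x\sqsubseteq e$ for all $x\in D$. Dually, $e\sqsubseteq y$ for all $y\in U$.

We claim that $\theta$ is lattice-generating if and only if the graph has no clique of size $r$. Both lower bounds follow from this.

"⇒": Assume that $L/\theta$ is a lattice and that $v_1,\dots,v_r$ form a clique. Put $z_i=\gamma(i,v_i)\in D$ and $z=z_1\vee\dots\vee z_r$. The intent of $z$ contains every $(j,v_j)$, but no $m_j$ and no $n_j$. So its extent contains no $g_j$ and no $h_j$. Therefore $R^+(z)=\{z\}$, and $R^-(y)=\{y\}$ for all $y\le z$.

Let $[y]\theta$ be the supremum of the classes of $z_1,\dots,z_r$. Then $y\sqsubseteq z$, and so $y\le z$ by (1). In turn, $z_i\sqsubseteq y$ gives $z_i\le y$ for all $i$. Hence $y=z$. Since all $z_i\sqsubseteq e$, we get $z\sqsubseteq e$, and so $z\le e$ by (1). This is false, because the extent of $z$ meets $W$.

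"⇐": Suppose there is no clique of size $r$. Let $(A,B)$ be a concept outside $D\cup U$. Both $A$ and $B$ are nonempty.

Assume that $A$ contains no $g_i$. Then $A,B\subseteq W$. As $m_i\notin B$, the set $A$ contains a pair $(i,v_i)$ for every $i$. As $h_j\notin A$, the set $B$ contains a pair $(j,w_j)$ for every $j$. The table forces $v_i=w_i$ and $v_iv_j\in E$ for $i\ne j$. This is a clique, a contradiction.

So $A$ contains some $g_i$. Then $B\subseteq\{n_1,\dots,n_r\}$, hence $A\subseteq\{g_1,\dots,g_r\}$, and $(A,B)=e$. Thus $L=D\cup\{e\}\cup U$, and $L/\theta$ is the ordinal sum of the images of these three sets.

The only elements of $D$ above $\gamma g_i$ are the two elements of $S_i$. Consequently $D_0=D\setminus\{\gamma g_1,\dots,\gamma g_r\}$ is closed under binary infima, and $R^-(y)=\{y\}$ for all $y\in D_0$. It contains exactly one element of each class in $D$. By (1), the image of $D$ is isomorphic to the meet-semilattice $D_0$. With $[e]\theta$ added on top, it is a lattice. Dually, the image of $U$ with $[e]\theta$ added below is a lattice. These two lattices are stacked at $[e]\theta$, so $L/\theta$ is a lattice. ∎

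### 5.3. Context Construction for Several Intervals

Although lattice-generating relations are hard to recognize, their factor lattices always have small contexts. For jointly pure families, the size bound does not depend on the number of intervals.

**Lemma 5.5.** *Let $\mathcal S$ be jointly pure and $z\not\sqsubseteq w$. Then there are $g,h\in G$, possibly equal, with $\gamma g\vee\gamma h\le z$ and $\gamma g\vee\gamma h\not\sqsubseteq w$.*

*Proof.* We use the Helly property of trees: pairwise intersecting subtrees have a common vertex.

We may assume that $w$ is the greatest element of its class. The elements of $R^-(w)$ then lie in different classes. Number them $r_0=w,r_1,\dots,r_l$ so that $r_\alpha\sqsubseteq r_\beta$ implies $\beta\le\alpha$. For $x\in L$ put
$$F(x)=\{\alpha\mid x\le r_\alpha\}.$$
By (1), $x\sqsubseteq w$ if and only if $F(x)\ne\emptyset$.

For $\alpha\ge1$, let $[c_\alpha,r_\alpha]$ be the member of $\mathcal S$ with greatest element $r_\alpha$. The numbering gives $\max F(c_\alpha)=\alpha$. The definition of $R^-(w)$ shows that $F(c_\alpha)$ also contains a smaller index.

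We construct numbers $\pi(\alpha)<\alpha$ for $\alpha=1,\dots,l$ such that, for all $x\in L$,
$$\alpha\in F(x)\text{ and }\alpha\ne\min F(x)\ \Longrightarrow\ \pi(\alpha)\in F(x).\tag{3}$$
Suppose this has been done below $\alpha$. The edges $\{\beta,\pi(\beta)\}$ form a tree $T$ on $\{0,\dots,\alpha-1\}$. By (3), each nonempty set $F(x)\cap T$ is a subtree.

Consider the elements $x\le r_\alpha$ with $F(x)\cap T\ne\emptyset$. It suffices to show that their subtrees intersect pairwise, since a common vertex can then serve as $\pi(\alpha)$. Assume that two such elements $x,\tilde x$ have disjoint subtrees, and take the shortest path in $T$ between these subtrees.

Replace each edge $\{\beta,\pi(\beta)\}$ of this path by $r_\beta,c_\beta,r_{\pi(\beta)}$. By (3) for $c_\beta$, this is a path in $\Gamma(L)$ with one marked and one unmarked edge. We obtain a path of weight 0 between two different upper vertices. Lemma 5.1 turns it into a chordless path $P$ of weight at most 0.

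On $P$, the lower vertex $x$ is adjacent only to one end, and $\tilde x$ only to the other. The upper vertex $r_\alpha$ is adjacent to $x$ and $\tilde x$, but to no $c_\beta$ with $\beta<\alpha$. So $P$, $x$, $r_\alpha$ and $\tilde x$ form a crown of weight at most 4. Its defect is at most 2, contrary to joint purity. This completes the construction of $\pi$.

Now all nonempty sets $F(x)$ are subtrees of one tree. The intersection of the sets $F(\gamma g)$ with $\gamma g\le z$ is $F(z)=\emptyset$. By the Helly property, one of them is empty or two of them are disjoint. This gives $g,h$ with $\gamma g\vee\gamma h\le z$ and $F(\gamma g\vee\gamma h)=\emptyset$. ∎

**Theorem 5.6.** *Let $\theta=\theta_{\mathcal S}$ be a lattice-generating interval relation on $L=\underline{\mathfrak B}(G,M,I)$. Let $g,h$ range over $G$, let $m,n$ range over $M$, and let $1\le i\le k$.*

- *a) We have $L/\theta\cong\underline{\mathfrak B}(X,Y,\sqsubseteq)$ for*
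$$X=\{\gamma g,\ a_i,\ a_i\vee\gamma g\vee\gamma h\},\qquad Y=\{\mu m,\ b_i,\ b_i\wedge\mu m\wedge\mu n\}.$$
- *b) If $\mathcal S$ is jointly pure, the same holds for $X=\{\gamma g\vee\gamma h\}$ and $Y=\{\mu m\wedge\mu n\}$.*

*Both contexts can be computed in polynomial time.*

*Proof.* By the Basic Theorem and duality, it suffices to show that the classes of the elements of $X$ are supremum-dense in $L/\theta$. For b), this is Lemma 5.5.

For a), let $Z$ be a class with a unique lower neighbor $Z_*$. We show that $Z$ meets $X$. This is clear for $Z\in\mathcal S$, so let $Z=\{z\}$. If no member of $\mathcal S$ lies below $Z$, then the ideal of $Z$ is isomorphic to the ideal of $z$ in $L$. So $z$ is supremum-irreducible and therefore an object concept.

Otherwise choose $S_i$ maximal among the members of $\mathcal S$ below $Z$. A staircase from $a_i$ to $z$ can use no other interval, so $a_i\le z$. As $z\notin S_i$, there is an object $h$ with $\gamma h\le z$ and $\gamma h\not\le b_i$. Put $t=a_i\vee\gamma h$. If $t=z$, we are done.

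If not, then $S_i<_\theta[t]\theta\le_\theta Z_*$. By maximality, no member of $\mathcal S$ lies in the interval from $[t]\theta$ to $Z$. So the classes in this interval are singletons, and $\sqsubseteq$ agrees with $\le$ on their elements. In particular, $Z_*=\{w\}$ with $t\le w<z$. Choose $g$ with $\gamma g\le z$ and $\gamma g\not\le w$. If $t\vee\gamma g<z$, then $t\vee\gamma g\sqsubseteq w$ and hence $\gamma g\le w$, a contradiction. So $z=a_i\vee\gamma g\vee\gamma h$. ∎

**Example 5.7.** A quadratic number of objects is needed even for one pure interval. Let $M_n$ be the lattice consisting of $0$, $1$ and $n\ge2$ atoms. The lattice $M_n\times M_n$ has a context with $2n$ objects. The interval $M_n\times\{0\}$ is pure, since the least element lies in no crown. After its implosion, each of the $n^2$ pairs $(p,q)$ of atoms has the unique lower neighbor $(0,q)$. So every context of the factor lattice has at least $n^2$ objects.

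## 6. Discussion and Conclusion

The Penrose crown theorem and the criterion for pure intervals are two cases of one description. Crowns of defect 0 destroy antisymmetry, and crowns of defect 2 destroy the lattice property unless they are bridged. For jointly pure families, the least defect is the least order of a crown obtainable by imploding a subfamily.

On the context side, jointly pure families can be recognized in polynomial time, and their factor lattices have contexts with at most $|G|^2$ objects and $|M|^2$ attributes. General lattice-generating relations still have contexts of polynomial size, but their recognition is coNP-complete. This hardness depends on the succinct input: for an explicitly listed lattice, the factor set can be built and tested in polynomial time.

We have not addressed optimal repair. If a family is not lattice-generating, one may ask for a coarser lattice-generating interval relation with as many classes as possible. We leave the complexity of this problem open.
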